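# The thermodynamic cost of changing an immune strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agliari, Barra, Guerra and Moauro proposed a second principle for their tripartite lymphocyte network: clonal expansion always brings disorder, which they liken to heat. We determine how far this principle holds when heat is taken literally. We give the effector clones a Langevin dynamics with fast helpers, and ask how much work must be dissipated to switch a network of $H$ helper and $P$ effector clones between two stored strategies. We assume inverse noise $\beta>1$, a load $P/H$ below a small constant, sufficiently many killer clones, and stimuli scheduled in advance over a polynomially bounded time.

Two explicit thresholds on the activity allowed to the remaining clones separate three regimes. Below the first, the least dissipation has order $H/\log(H/P)$, which is extensive at positive load. Between the two it has order $H/\log H$. Above the second it can be made to vanish. In particular, a transient lymphocytosis makes the switch reversible.

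Keywords: Immune networks, Stochastic thermodynamics, Lymphocytosis

## 1 Introduction

When the antigen changes, an immune system has to dismantle one response and build another. Statistical mechanics describes each response as a stable collective state of many clones, so the change requires work from outside. We ask how much of that work is necessarily lost.

In the model of Agliari, Barra, Guerra and Moauro [1], helper clones exchange cytokines with B and killer clones, and thereby act as a Hopfield network whose memories are strategies of response. A poly-clonal expansion of the effectors, or lymphocytosis, adds a random field on the helpers. The authors read this as an immunological second principle, with the expansion as work and the random field as heat. Their statement is an analogy drawn at equilibrium. Its natural strengthening would be that changing the expanded clone dissipates heat in proportion to the size of the network.

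We find where this strengthening holds, for a Langevin dynamics with fast helpers, at small load, and for stimuli that are scheduled in advance and do not last exponentially long. It turns out that the random field and the dissipated heat substitute for each other. If the uninvolved clones must stay quiet enough, the heat is extensive at positive load. If they may be active enough, no heat is needed. In between, the least heat has order $H/\log H$. The two thresholds are explicit, and our upper and lower bounds match up to constant factors away from them.

The equilibrium free energy of the Hopfield model has recently been determined [2], but much less is known about driving it. The closest work is by Rooke, Krotov, Balasubramanian and Wolpert [3], who compute the work of given protocols in associative memories at vanishing load. General finite-time bounds on dissipation [4] decay as the inverse of the duration, whereas ours do not decay. For Ising magnets, low-dissipation reversals have been designed in linear response by controlling the temperature [5], local fields [6] or the couplings [7]. Here we control only the effector stimuli, optimize over all their schedules, and allow extensively many patterns.

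Our construction borrows two ideas. A random field can remove a mean-field transition and its avalanches [8, 9], as can inhomogeneous driving in quantum annealing [10]. Also, our path has the shape of the one in [5], with lymphocytosis in place of heating. Our lower bounds combine Crooks' relation [11] with the logarithmic escape time from unstable states, which is classical in fixed dimension [12].

Section 2 gives the immunological setting and Section 3 the model. Section 4 states and discusses the theorem, and Section 5 lists what remains open. The appendices contain the proofs.

## 2 The immunological scenario

*Strategies.* Each effector clone has a pattern of excitatory and inhibitory cytokine signals. Its strategy is retrieved when the helpers align with this pattern and the clone expands. We single out two clones, labelled 1 and 2, and pass from the first strategy to the second.

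*Bystanders.* We call the other effector clones bystanders. Some may be self-reactive, so their activity should be limited. In an oligo-clonal response only a few are active at a time. In a poly-clonal response many are active, each of them weakly.

*Stimuli.* As in [1], a stimulus shifts the rest activity of a clone up or down. A schedule of stimuli may use full knowledge of the cytokine patterns, but it cannot react to the fluctuations of the network.

## 3 The model

There are $H$ helper clones with states $h_i=\pm1$. There are $P=B+K$ effector clones, of which $K$ are killers, with activities $k\in\mathbb R^P$ and rest activities $k_0\in\mathbb R^P$. The cytokine vectors $\xi_1,\dots,\xi_H$ are independent and uniform in $\{\pm1\}^P$. We use the weight
$$\exp\Big(\sqrt{\beta/H}\sum_i h_i\,\xi_i\cdot k-\tfrac12|k-k_0|^2\Big),$$
normalized to give the effective Hamiltonian of [1, Sec. 4].

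### 3.1 The stochastic thermodynamics approach

Put $z=k/\sqrt{\beta H}$, $a=k_0/\sqrt{\beta H}$ and $\epsilon=1/(\beta H)$. Summing over the helpers leaves a weight proportional to $e^{-(V(z)-a\cdot z)/\epsilon}$, where
$$V(z)=\frac{|z|^2}{2}-\frac1{\beta H}\sum_i\log\cosh(\beta\,\xi_i\cdot z).$$
With $\omega$ a standard Brownian motion in $\mathbb R^P$, the dynamics is
$$dz_t=\big(a(t)-\nabla V(z_t)\big)\,dt+\sqrt{2\epsilon}\,d\omega_t.\tag{1}$$
This is an Ornstein–Uhlenbeck dynamics for the effectors, as in [1, App. A], with each helper replaced by its conditional mean. Fast helpers are our assumption: [1] regards them as the slower species. The equilibrium is the same in both cases.

Fix $\beta>1$ and let $m>0$ solve $m=\tanh(\beta m)$. Let $e_\mu$ be the coordinate vectors. For a tolerance $\delta>0$, strategy $\mu$ is represented by the ball $A_\mu$ of radius $\delta$ around $me_\mu$. Its free energy is $F_\mu=-\beta^{-1}\log\int_{A_\mu}e^{-V/\epsilon}$. The process starts from the density proportional to $e^{-V/\epsilon}$ on $A_1$.

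A *protocol* of duration $\tau$ is a Lipschitz map $a:[0,\tau]\to\mathbb R^P$ with $a(0)=a(\tau)=0$. It may depend on the patterns, but not on $z_0$ or $\omega$. The work and the dissipated heat are
$$W=-H\int_0^\tau\dot a(t)\cdot z_t\,dt,\qquad Q=W-(F_2-F_1).$$

### 3.2 On the activity allowed to bystanders

Write $z_\perp=(z_3,\dots,z_P)$ and $w(y)=\beta/\cosh^2(\beta y)$, and let $g$ be a standard Gaussian variable. We consider two kinds of allowed set $\mathcal D$, and attach two numbers $\lambda>\bar\lambda$ to each.

*Oligo-clonal, with $n\ge2$ clones.* Here $\mathcal D$ consists of the points within distance $\delta$ of a vector with at most $n$ non-zero entries. The active clones may change with time. We set
$$\lambda=\beta n2^{1-n},\qquad\bar\lambda=\beta2^{1-n}.$$

*Poly-clonal, of size $r\ge0$.* Here $\mathcal D=\{|z_\perp|\le r+\delta,\ \|z_\perp\|_\infty\le\delta\}$, so $r$ limits the strength of the random field $\xi_i\cdot z_\perp$ on the helpers. We set
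$$\lambda=\mathbb E\,w(rg),\qquad\bar\lambda=\lambda/2.$$

The event $\mathcal S$ of a *successful switch* is that $z_t\in\mathcal D$ for all $t\le\tau$ and $z_\tau\in A_2$.

## 4 Switching between strategies: formalization and outcomes

**Theorem.** *Fix $\beta>1$ and either $n$ or $r$. For every sufficiently small $\delta>0$ there are positive constants $\alpha_0,K_0,c,C$ with the following property. Let $H\to\infty$ with $P\le\alpha_0H$ and $K\ge K_0$. The statements below hold on a set of patterns whose probability tends to one, with $\mathbb P$ denoting the law of (1).*

*If $\lambda<1$, there is a protocol of duration $H^2$ for which $\mathbb P(\mathcal S)\to1$ and $Q\to0$ in probability.*

*If $\lambda>1$ and $\bar\lambda\ne1$, put*
$$\ell=\begin{cases}\log H&\text{if }\bar\lambda<1,\\ \log(H/P)&\text{if }\bar\lambda>1.\end{cases}$$
*Then, for large $H$, every protocol of duration at most $e^{cH/\ell}$ satisfies*
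$$\mathbb P\big(\mathcal S,\ Q\le cH/\ell\big)\le2/H,\tag{2}$$
*while some protocol with duration of order $\ell$ satisfies*
$$\mathbb P\big(\mathcal S,\ Q\le CH/\ell\big)\to1.\tag{3}$$

The protocols we construct have $|a(t)|\le C$. The lower bound (2) places no limit on the size of the stimuli or on the clones that receive them.

### 4.1 The origin of the two thresholds

During a switch, some helpers pass through zero field, where their susceptibility is largest. If too many do so together, the landscape becomes unstable. Active bystanders give different helpers different fields, so that they cross zero in turn.

If $\lambda<1$, the whole switch can be made through stable states, and hence slowly. If $\lambda>1$, every allowed path meets an unstable direction. Fluctuations of size $H^{-1/2}$ become macroscopic in a time of order $\log H$, and covering a fixed distance in that time dissipates order $H/\log H$. If $\bar\lambda>1$, a positive fraction of the $P$ directions are unstable. The relevant fluctuations then have size $\sqrt{P/H}$, and the available time falls to $\log(H/P)$.

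### 4.2 Specific, oligo-clonal and poly-clonal responses

- **A fully specific response.** Take $r=0$, so that only clones 1 and 2 may expand. At small positive load the least heat has order $H/\log H$ for $1<\beta<2$, and order $H$ for $\beta>2$.

- **A few auxiliary clones.** The threshold for reversibility is $2^{n-1}=\beta n$. At low noise it therefore takes $\log_2\beta+\log_2\log_2\beta+O(1)$ active clones. For $\beta=10$ and small positive load, the least heat is extensive for $n\le4$ and of order $H/\log H$ for $n=5,6,7$. It can be made to vanish for $n\ge8$.

- **Transient lymphocytosis.** Since $\int w=2$, we have $\lambda\le\sqrt{2/\pi}/r$, with equality in the limit $\beta\to\infty$. Thus $r=0.8$ permits a reversible switch for every $\beta>1$, at a small enough load. Besides stimulating clones 1 and 2, the protocol only applies a common shift to the other killers. This is the lymphocytosis of [1], and it requires no knowledge of the patterns.

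## 5 Outlook

In our setting, at small positive load and away from the thresholds, the second principle of [1] can be strengthened to an extensive bound on heat exactly when $\bar\lambda>1$. The bound loses a logarithm when $\bar\lambda<1<\lambda$, and it fails when $\lambda<1$. The poly-clonal activity that endangers retrieval in [1] is thus also a resource for changing the retrieved strategy.

We have not treated helpers of finite speed, loads up to the storage capacity, or the critical cases $\lambda=1$ and $\bar\lambda=1$. The best constants in (2) and (3) are also open.

## Appendix A: The curvature of the landscape

Constants never depend on $H$ or $P$. Write $\nabla^2V=I-M_H$, where
$$M_H(z)=\frac1H\sum_iw(\xi_i\cdot z)\,\xi_i\xi_i^T.$$
Let $\bar V$ and $M$ be the averages of $V$ and $M_H$ over the patterns. Then $0\preceq M\preceq\beta I$, and every diagonal entry of $M$ equals $\mathbb E\,w(\xi\cdot z)$. Since $\mathbb E(\xi\cdot u)^4\le3$ for unit $u$, the map $M$ is Lipschitz in operator norm, with constant $\sqrt3\|w'\|_\infty$.

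**Lemma 1.** *For each $\eta\in(0,1)$ there is $\alpha_0>0$ such that, if $P\le\alpha_0H$, then with probability tending to one*
$$\sup_z|\nabla V(z)-\nabla\bar V(z)|\le\eta,\qquad\sup_z\|M_H(z)-M(z)\|\le\eta.\tag{4}$$

*Proof.* We use two standard bounds, each valid with probability tending to one.

First, $\|H^{-1}\sum_i\xi_i\xi_i^T-I\|\le C\sqrt{\alpha_0}$ [13, Thm. 4.6.1].

Second, empirical frequencies and probabilities differ by at most $C\sqrt{\alpha_0}$, uniformly over intersections of two half-spaces. Indeed, this class has VC dimension $O(P)$, so the expected supremum is $O(\sqrt{P/H})$ [13, Thm. 8.3.23]. The supremum concentrates by bounded differences.

A continuous function of bounded variation is a constant plus a signed mixture of indicators of half-lines. So for $b\ge1$ the empirical and true means of $w(\xi\cdot z)\min\{(\xi\cdot u)^2,b\}$ differ by at most $Cb\sqrt{\alpha_0}$, uniformly in $z$ and unit $u$. The same holds without the factor $w$.

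Subtracting the latter estimate from the first bound shows that the empirical mean of $((\xi\cdot u)^2-b)_+$ is at most $3/b+Cb\sqrt{\alpha_0}$. Its true mean is at most $3/b$. Hence $\|M_H-M\|\le C(1/b+b\sqrt{\alpha_0})$, and we take $b=\alpha_0^{-1/4}$.

For the gradient, apply the same argument to $\tanh(\beta\xi\cdot z)\,\xi\cdot u$, clipping $\xi\cdot u$ at $\pm\sqrt b$. The clipping error is at most $((\xi\cdot u)^2-b)_+$. ∎

From now on the patterns satisfy (4), with $\eta$ as small as needed. In particular $\|\nabla^2V\|\le\beta$.

Let $M^G$ be defined like $M$, with $\xi_\perp$ replaced by a standard Gaussian vector $\mathbf g$. For given $z$ and $v$, put $s=|z_\perp|$, $q=v_\perp\cdot z_\perp$ and $\Gamma_s(y)=\mathbb E\,w(y+sg)$. Then
$$v\cdot M^G(z)v=\tfrac12\Theta(z_1+z_2,\,v_1+v_2)+\tfrac12\Theta(z_1-z_2,\,v_1-v_2),\tag{5}$$
where, by Gaussian integration by parts,
$$\begin{aligned}\Theta(y,p)&=\mathbb E\,w(y+\mathbf g\cdot z_\perp)(p+\mathbf g\cdot v_\perp)^2\\&=\Gamma_s(y)(p^2+|v_\perp|^2)+2pq\,\Gamma_s'(y)+q^2\,\Gamma_s''(y).\end{aligned}$$

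**Lemma 2.** *As $\|z_\perp\|_\infty\to0$, we have $\|M(z)-M^G(z)\|\to0$, uniformly in $P$, $z_1$, $z_2$ and $|z_\perp|\le r+1$.*

*Proof.* The function $w$ has an integrable Fourier transform. At a fixed frequency $u$, put $t_\mu=\tan(uz_\mu)$. With sums and products over $\mu\ge3$,
$$\mathbb E\,e^{iu\xi_\perp\cdot z_\perp}(p+\xi_\perp\cdot v_\perp)^2=\prod\cos(uz_\mu)\,\Big[\big(p+i\textstyle\sum v_\mu t_\mu\big)^2+\sum v_\mu^2(1+t_\mu^2)\Big].$$
The Gaussian counterpart is $e^{-u^2s^2/2}[(p+iuq)^2+|v_\perp|^2]$. Their difference tends to zero uniformly for bounded $p$, $|v_\perp|$ and $s$. Both expectations are bounded by $p^2+|v_\perp|^2$ at every frequency, so dominated convergence applies. ∎

**Lemma 3.** *The function $\Gamma_s$ is maximal at $0$, and*
$$\tfrac12\Theta(y,p)+\tfrac12\Theta(0,0)\le\Gamma_s(0)\big(p^2/2+|v_\perp|^2\big).\tag{6}$$
*The inequality is strict if $y\ne0$ and $(p,v_\perp)\ne0$.*

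*Proof.* We have $\cosh^{-2}y=\prod_{j\ge1}(1+y^2/c_j)^{-2}$ with $c_j=\pi^2(j-\frac12)^2$. Each factor is the Laplace transform, at $y^2$, of a Gamma variable. Hence $w$ is a positive mixture of functions $e^{-\nu_0y^2/2}$ with $\nu_0>0$. It follows that $\Gamma_s$ is a positive mixture of functions $e^{-\nu y^2/2}$ with $\nu=\nu_0/(1+\nu_0s^2)$. This proves the first claim.

By linearity it suffices to check (6) for one such function. Put $t=\sqrt\nu\,y$, $\phi=e^{-t^2/2}$ and $\tilde q=\sqrt\nu\,q$. Since $\nu s^2\le1$, we have $|\tilde q|\le|v_\perp|$. Twice the right side of (6) minus twice the left side equals
$$(1-\phi)(|v_\perp|^2-\tilde q^2)+\big[(1-\phi)p^2+2t\phi\,p\tilde q+(2-t^2\phi)\tilde q^2\big].$$
The quadratic form in brackets has determinant $2[1-(1+t^2/2)\phi]$. It is therefore positive definite for $t\ne0$, and non-negative for $t=0$. ∎

## Appendix B: The lower bounds on the heat

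We first show that fast motion costs heat, and then that instability forces fast motion.

**Lemma 4.** *Let $T\ge1$ and $\rho>0$. Let $\mathcal E$ be the event that some coordinate of $z$ changes by at least $\rho$ between two times in $[0,\tau]$ at most $T$ apart. For every protocol and every $x$,*
$$\mathbb P(\mathcal E,\ z_\tau\in A_2,\ Q\le x)\le2P(1+\tau)(1+e^{\beta x})\exp\Big(-\frac{\beta H\rho^2}{32T}\Big).$$

*Proof.* Put $U_t(z)=V(z)-a(t)\cdot z$. Take as reference the Brownian motion of variance $2\epsilon$ started from Lebesgue measure, which is invariant under time reversal. By the formulas of Girsanov and Itô, $\mathbb P$ has density
$$\mathbf 1_{A_1}(z_0)\exp\Big(\beta F_1-\frac{V(z_0)+V(z_\tau)}{2\epsilon}+\frac{\beta W}2-\int_0^\tau\Big[\frac{|\nabla U_t|^2}{4\epsilon}-\frac{\operatorname{tr}\nabla^2U_t}2\Big](z_t)\,dt\Big).$$
Now start the process from equilibrium in $A_2$, drive it by $a(\tau-t)$, and let $\mathbb P^*$ be the law of its time reversal. Its density is the same expression with $A_1,z_0,F_1,W$ replaced by $A_2,z_\tau,F_2,-W$ in the indicator, the free energy and the work. Thus
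$$d\mathbb P=e^{\beta Q}\,d\mathbb P^*\quad\text{on }\{z_0\in A_1,\ z_\tau\in A_2\},$$
which is Crooks' relation [11].

Let $X^\pm_t=z_t\pm\int_0^t\nabla U_u(z_u)\,du$. The increments of $X^+$ under $\mathbb P$, and those of $X^-$ under $\mathbb P^*$, are Brownian with variance $2\epsilon$. Since $X^++X^-=2z$, we have $\mathcal E\subset\mathcal E^+\cup\mathcal E^-$, where $\mathcal E^\pm$ is the corresponding event for $X^\pm$.

On $\mathcal E^\pm$, some coordinate moves by $\rho/2$ from its initial value in some window $[jT,(j+2)T]$. By the Brownian maximal inequality, both $\mathbb P(\mathcal E^+)$ and $\mathbb P^*(\mathcal E^-)$ are at most $2P(1+\tau)e^{-\rho^2/(32\epsilon T)}$. Finally, Crooks' relation gives $\mathbb P(\mathcal E^-,z_\tau\in A_2,Q\le x)\le e^{\beta x}\,\mathbb P^*(\mathcal E^-)$. ∎

We say that an orthogonal projection $\Pi\ne0$ *splits* a symmetric matrix $N$ with margin $\kappa$ if
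$$u\cdot Nu\ge1+\kappa\quad\text{and}\quad u\cdot Nu\ge v\cdot Nv+\kappa$$
for all unit vectors $u\in\operatorname{ran}\Pi$ and $v\in\ker\Pi$. This property is preserved by averaging over $N$. It survives a perturbation of norm $\kappa/4$ with margin $\kappa/2$.

**Lemma 5.** *Let $P\le H/3$. For $\kappa,R>0$ there is $\Lambda=\Lambda(\beta,\kappa,R)\ge1$ with the following property. Let $G$ be a closed convex subset of a ball of radius $R$. Suppose that either*

*(a) $\operatorname{tr}M_H\ge(1+\kappa)P$ on $G$, and $T\ge\Lambda\log(H/P)$; or*

*(b) one projection $\Pi$ splits $M_H(z)$ with margin $\kappa$ for all $z\in G$, and $T\ge\Lambda\log H$.*

*Then, for any starting point and any deterministic stimuli, the solution of (1) stays in $G$ throughout $[0,T]$ with probability at most $1/H$.*

*Proof.* Define $t_0$ by $e^{\beta t_0}=5/4$, and put $\sigma=\sqrt{2\epsilon t_0}$. Write $\omega_t=\mathbf g\min(t,t_0)/\sqrt{t_0}+\omega'_t$, where $\mathbf g=\omega_{t_0}/\sqrt{t_0}$ is a standard Gaussian vector independent of $\omega'$. Condition on $\omega'$.

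The difference $\Delta$ between the solutions for two values $\mathbf g,\mathbf g'$ obeys
$$\dot\Delta=(N_t-I)\Delta+(\sigma/t_0)(\mathbf g-\mathbf g')\mathbf 1_{t<t_0},\qquad\Delta_0=0,$$
where $N_t$ is the average of $M_H$ on the segment joining the two solutions. On $[0,t_0]$ the propagator is within $1/4$ of the identity. Therefore
$$|\Delta_{t_0}-\sigma(\mathbf g-\mathbf g')|\le\tfrac14\sigma|\mathbf g-\mathbf g'|.\tag{7}$$

(a) The map $\mathbf g\mapsto z_T$ is smooth, and it is injective by (7) and uniqueness of the flow. Consider a value of $\mathbf g$ whose trajectory stays in $G$. By (7) and Liouville's formula, the Jacobian determinant there is at least $(\frac34\sigma e^{\kappa(T-t_0)})^P$.

The volume of $G$ is at most $(2\pi eR^2/P)^{P/2}$. So the probability of staying is at most $(C\sqrt{H/P}\,e^{-\kappa T})^P$. For large $\Lambda$ this is at most $(P/H)^P\le1/H$.

(b) Fix a unit vector $u\in\operatorname{ran}\Pi$, and condition also on the part of $\mathbf g$ orthogonal to $u$. Suppose the trajectories of $\mathbf g\ne\mathbf g'$ both stay in $G$. Put $x=\Pi\Delta$, $y=\Delta-x$ and $D=|x|^2-|y|^2$. By (7), $D_{t_0}\ge\frac12\sigma^2|\mathbf g-\mathbf g'|^2$.

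By convexity, $\Pi$ splits $N_t$. Let $\theta_t\ge1+\kappa$ be the minimum of the form of $N_t$ on unit vectors in $\operatorname{ran}\Pi$. Since $N_t$ is symmetric, the mixed terms cancel, and for $t>t_0$
$$\tfrac12\dot D=x\cdot(N_t-I)x-y\cdot(N_t-I)y\ge(\theta_t-1)D.$$
Hence $4R^2\ge D_T\ge e^{2\kappa(T-t_0)}D_{t_0}$. The values of $u\cdot\mathbf g$ whose trajectories stay in $G$ thus lie in an interval of length $C\sqrt H\,e^{-\kappa T}$. This is at most $1/H$ for large $\Lambda$. ∎

**Proof of (2).** In each case we find a stopping time $t_*$ that precedes $\tau$ on $\mathcal S$, and a set $G$, determined at $t_*$, to which Lemma 5 applies with $T=\Lambda\ell$. We choose $\rho$ small first, and then $\delta$ and $\eta$.

*Oligo-clonal case.* Let $\psi(z)$ be $z_1$ minus the sum of the $n-1$ largest values $|z_\mu|$ with $\mu\ne1$. This function is $\sqrt n$-Lipschitz, with $\psi(me_1)=m$ and $\psi(me_2)=-m$. Take $\sqrt n(\rho+\delta)<m$, and let $t_*$ be the first zero of $\psi(z_t)$.

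Obtain $\zeta$ from $z_{t_*}$ by keeping the $n$ coordinates used in $\psi$ and setting the others to zero. These are the $n$ largest in modulus, so $|z_{t_*}-\zeta|\le\delta$ on $\mathcal S$. Since $\psi(\zeta)=0$, some sign vector $x$ on these coordinates has $x\cdot\zeta=0$. Let $G$ be the ball of radius $\rho$ around $\zeta$. It is disjoint from $A_2$.

The restriction of $\xi$ to these coordinates equals $\pm x$ with probability $2^{1-n}$, and then $w(\xi\cdot\zeta)=\beta$. Consequently
$$\operatorname{tr}M(\zeta)\ge\bar\lambda P,\qquad\|M(\zeta)\|\ge\lambda.$$
If $\bar\lambda>1$, condition (a) follows from (4) and the Lipschitz bound on $M$.

For the other case, note that $M(\zeta)$ is the direct sum of an $n\times n$ block and a multiple of the identity. Its eigenvalues therefore cut $[1,\|M(\zeta)\|]$ into at most $n+1$ intervals. One of them has length at least $(\lambda-1)/(n+1)$. The spectral projection above this interval splits $M(\zeta)$ with that margin, and condition (b) follows.

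A point of $\mathcal D\setminus G$ is at distance at least $\rho-\delta$ from $z_{t_*}$. Outside at most $2n$ coordinates, the difference has norm at most $2\delta$. So some coordinate differs by at least $\rho'=(\rho-3\delta)/\sqrt{2n}>0$.

*Poly-clonal case.* Let $t_*$ be the first time when $z_1=z_2$, and call the common value $y/2$. Put
$$G=\mathcal D\cap\{|z_1-y/2|\le\rho,\ |z_2-y/2|\le\rho\}.$$
This set is convex, lies in a ball of radius $r+3$, and is disjoint from $A_2$. A point of $\mathcal D\setminus G$ differs from $z_{t_*}$ by at least $\rho'=\rho$ in coordinate 1 or 2.

For $z\in G$, set $N=M^G(y/2,y/2,z_\perp)$. By (4), Lemma 2 and the Lipschitz bound, $\|M_H(z)-N\|$ is as small as we wish. Since the diagonal of $M$ is constant, $P^{-1}\operatorname{tr}M_H(z)$ is likewise close to
$$N_{11}=\tfrac12\big(\Gamma_s(y)+\Gamma_s(0)\big).$$
The function $s\mapsto\Gamma_s(0)$ is continuous and decreasing, and equals $\lambda$ at $s=r$. If $\bar\lambda>1$, condition (a) therefore holds for every $y$.

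Suppose only that $\lambda>1$. There are $\kappa_0,y_0,\delta_0\in(0,1)$ such that $\Gamma_s(y)\ge1+\kappa_0$ for $|y|\le y_0$ and $s\le r+\delta_0$. So (a) still holds when $|y|\le y_0$.

When $|y|\ge y_0$, let $\Pi$ project on $u=(e_1-e_2)/\sqrt2$. By (5), $u\cdot Nu=\Gamma_s(0)\ge1+\kappa_0$. For unit $v\perp u$, Lemma 3 gives $\Gamma_s(0)-v\cdot Nv>0$. This difference is a continuous function of $(y,s,v_1+v_2,|v_\perp|,q)$. It extends continuously to $y=\pm\infty$, where it is at least $\Gamma_s(0)/2$ because $\Gamma_s''(0)\le0$. By compactness it has a positive lower bound independent of $P$, $\rho$ and $\delta$. Condition (b) follows.

*Conclusion.* Continue the process after $\tau$ with $a=0$. By the strong Markov property and Lemma 5, it leaves $G$ within time $T$ of $t_*$, except with probability $1/H$. On $\mathcal S$ it also leaves $G$ by time $\tau$, while remaining in $\mathcal D$. So some coordinate moves by $\rho'$ within time $T$.

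Apply Lemma 4 with displacement $\rho'$, with $x=cH/\ell$ and with $\tau\le e^{cH/\ell}$. If $(1+\beta)c<\beta\rho'^2/(32\Lambda)$, its bound is below $1/H$ for large $H$. This proves (2). ∎

## Appendix C: The construction of the protocols

We first hold the unstable directions with a harmonic spring, as in umbrella sampling [14]. We then replace the force of the spring by its expectation, which can be scheduled in advance.

**Lemma 6.** *Let $\zeta$ be a polygonal path of length at most $C_0$ from $me_1$ to $me_2$. Let $\Pi$ be an orthogonal projection of rank $d$, and let $\kappa_0>0$. Suppose that along the path*
$$v\cdot M(\zeta)v\le(1-\kappa_0)|v|^2\quad\text{for all }v\in\ker\Pi.$$
*Take $\delta$, and then $\alpha_0$, small enough in terms of $\beta,C_0,\kappa_0$. Then there is a bounded protocol under which, with probability tending to one, the trajectory stays within $\delta/2$ of the path and ends in $A_2$. Moreover:*

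- *if $d=0$, its duration is $H^2$ and $Q\to0$ in probability;*
- *if $d\ge1$, its duration is $\tau=(16\beta)^{-1}\log(H/d)$ and $\mathbb P(Q\le CH/\tau)\to1$.*

*Proof.* In both cases $\tau$ can be made as large as we wish by decreasing $\alpha_0$. The constants $C$ below do not depend on $\eta$ or $\alpha_0$.

*Step 1: a convex potential.* At the endpoints of the path, $\nabla\bar V=0$ and $M=w(m)I$ with $w(m)<1$. Parametrize the path as $\zeta_s$, $0\le s\le1$, with bounded speed, so that it rests during the first and last thirds.

Let $J_s$ rise linearly from $0$ to $J$ in the first third, stay constant in the second, and return linearly to $0$ in the last. For a large constant $J$ and some $\kappa>0$,
$$I-M(\zeta_s)+J_s\Pi\succeq2\kappa I\quad\text{for all }s.$$
Define
$$\begin{aligned}U_s(z)&=V(z)-\nabla\bar V(\zeta_s)\cdot z+\tfrac12J_s|\Pi(z-\zeta_s)|^2,\\ q_s(z)&=U_s(\zeta_s)+\tfrac12(z-\zeta_s)\cdot(I-M(\zeta_s)+J_s\Pi)(z-\zeta_s).\end{aligned}$$
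Note that $U_0=U_1=V$. The difference $U_s-q_s$ vanishes at $\zeta_s$, where its gradient has norm at most $\eta$. Within distance $2\rho$ of $\zeta_s$, its Hessian has norm at most $C\rho+\eta$.

Take a smooth cutoff $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set
$$\tilde U_s=q_s+\varphi(|z-\zeta_s|/\rho)\,(U_s-q_s).$$
The second term has Hessian of norm at most $C(\rho+\eta/\rho)$. Fix $\rho$ small, take $\eta$ small, and require $\delta\le\rho$. Then $\tilde U_s=U_s$ within distance $\rho$ of $\zeta_s$. For all $z$ and almost all $s$,
$$\kappa I\preceq\nabla^2\tilde U_s\preceq CI,\qquad|\nabla\partial_s\tilde U_s(z)|\le C(1+|z|).\tag{8}$$

*Step 2: an auxiliary process.* Let $\pi_s\propto e^{-\tilde U_s/\epsilon}$, and put $s=s(t)=\max(t,0)/\tau$. Let $y$ solve
$$dy_t=-\nabla\tilde U_{s(t)}(y_t)\,dt+\sqrt{2\epsilon}\,d\omega_t$$
on $(-\infty,\tau]$, being stationary with law $\pi_0$ for $t\le0$. Its work is
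$$\tilde W=\frac H\tau\int_0^\tau\partial_s\tilde U_s(y_t)\,dt.$$

For $Y_t=|y_t-\zeta_s|^2$, Itô's formula gives a drift of at most $-\kappa Y_t+c_1$, where $c_1=(\eta+C/\tau)^2/\kappa+2\alpha_0/\beta$. The quadratic variation is $8\epsilon Y_t\,dt$. We can make $c_1$ as small as we wish, and $\mathbb EY_t\le c_1/\kappa$. The same moment bound holds under each $\pi_s$.

By (8), the derivative $D_uy_t$ with respect to the noise at time $u\le t$ has norm at most $\sqrt{2\epsilon}\,e^{-\kappa(t-u)}$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\int|D_uF|^2du$, then gives
$$\operatorname{Var}f(y_t)\le\epsilon/\kappa\ \text{ for 1-Lipschitz }f,\qquad\operatorname{Var}\tilde W\le CH/\tau.\tag{9}$$
For the second bound we used Young's convolution inequality, in the form
$$\int|D_u\tilde W|^2du\le C\epsilon H^2\tau^{-2}\int_0^\tau(1+|y_t|)^2dt.$$

By (9), $Y_0\le\delta^2/64$ with probability tending to one. In particular $\pi_0(A_1)\to1$, and likewise $\pi_1(A_2)\to1$. With $\theta=\kappa/(8\epsilon)$, the drift of $e^{\theta Y}$ is at most
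$$\theta e^{\theta Y}(c_1-\kappa Y/2)\le\theta c_1e^{2\theta c_1/\kappa}.$$
By optional stopping, the probability of reaching $\delta^2/16$ from below $\delta^2/64$ by time $\tau$ is at most
$$e^{-\theta\delta^2/16}\big(e^{\theta\delta^2/64}+\tau\theta c_1e^{2\theta c_1/\kappa}\big).$$
This tends to zero for small $c_1$. Thus, with probability tending to one,
$$\sup_{0\le t\le\tau}|y_t-\zeta_{s(t)}|\le\delta/4.\tag{10}$$

To compute the mean work, fix $t$. Let $y'$ be the stationary process in the frozen potential $\tilde U_{s(t)}$, driven by the same noise. By (8),
$$|y_t-y'_t|\le C\int_{-\infty}^te^{-\kappa(t-u)}\,\frac{t-u}\tau\,(1+|y'_u|)\,du.$$
The right side has $L^2$ norm at most $C/\tau$. So $\mathbb E\,\partial_s\tilde U_s(y_t)$ is within $C/\tau$ of $\pi_s(\partial_s\tilde U_s)$.

Now $H\pi_s(\partial_s\tilde U_s)$ is the derivative in $s$ of $-\beta^{-1}\log\int e^{-\tilde U_s/\epsilon}$. This free energy equals $F_1+o(1)$ at $s=0$ and $F_2+o(1)$ at $s=1$. Therefore
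$$|\mathbb E\tilde W-(F_2-F_1)|\le CH/\tau+o(1).\tag{11}$$

*Step 3: removing the spring.* Put $\bar y_t=\mathbb Ey_t$ and define the protocol
$$a(t)=\nabla\bar V(\zeta_s)-J_s\Pi(\bar y_t-\zeta_s).$$
It vanishes at both ends. Since $|\dot{\bar y}_t|\le\mathbb E|\nabla\tilde U_s(y_t)|\le C$, we have $|a|,|\dot a|\le C$. Moreover,
$$U_s(z)=V(z)-a(t)\cdot z+\tfrac12J_s|\Pi(z-\bar y_t)|^2+b(t),\tag{12}$$
where $b$ does not depend on $z$ and $b(0)=b(\tau)=0$.

The initial law of $z$ is $\pi_0$ conditioned on $A_1$. We can therefore take $z_0=y_0$ whenever $y_0\in A_1$, and drive both processes by the same noise. Let
$$X=\int_0^\tau|\Pi(y_t-\bar y_t)|\,dt.$$
On the event (10), Gronwall's inequality and the time derivative of (12) give
$$\sup_t|z_t-y_t|\le Je^{\beta\tau}X,\qquad|W-\tilde W|\le CH\tau e^{\beta\tau}X.\tag{13}$$

If $d=0$ then $X=0$, and (9)–(11) with $\tau=H^2$ prove the claim.

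If $d\ge1$, then (9) shows that $X$ has mean at most $C\tau\sqrt{d/H}$ and standard deviation at most $C\tau/\sqrt H$. So, with probability tending to one,
$$X\le C\tau(d/H)^{1/4}=C\tau e^{-4\beta\tau}.$$
For large $\tau$ the two bounds in (13) are then below $\delta/4$ and $H/\tau$ respectively. Together with (9)–(11), this proves the claim. ∎

**End of the proof of the theorem.** It remains to choose the paths. Let $L$ be a large constant. Both paths begin with the segment $me_1\to Le_1$ and end with $Le_2\to me_2$. On these segments $M\preceq w(m)I$.

*Oligo-clonal case.* Put $f=\sum_{j=3}^n2^{-j}e_j$, and insert the segments
$$Le_1\to L(e_1+f)\to L(e_2+f)\to Le_2.$$
On the outer two, $|\xi\cdot\zeta|\ge3L/4$ for all $\xi$, so $M$ is small. On the middle one, the same bound holds when the first two entries of $\xi$ agree.

When they differ, the first $n$ entries are $\pm(1,-1,x')$, and $|\xi\cdot\zeta|=L|1-2t+x'\cdot f|$, where $t\in[0,1]$ parametrizes the segment. The values $x'\cdot f$ are at least $2^{1-n}$ apart. Hence at most one pair $\pm x$ of sign vectors has a field of modulus below $L2^{-n}$. It follows that
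$$M(\zeta)\preceq\bar\lambda\,(xx^T\oplus I_{P-n})+w(L2^{-n})\,I.$$
Up to an arbitrarily small error, the form of $M$ on the middle segment is thus at most $\lambda$ on all unit vectors. It is at most $\bar\lambda$ on those orthogonal to $e_1,\dots,e_n$.

*Poly-clonal case.* Let $\mathbf e$ be the unit vector that is constant on the killers other than clones 1 and 2, and zero elsewhere. Insert the segments
$$Le_1\to Le_1+r\mathbf e\to Le_2+r\mathbf e\to Le_2.$$
For large $K_0$ we have $\|r\mathbf e\|_\infty\le\delta/2$, and Lemma 2 lets us replace $M$ by $M^G$. For unit $v$, the terms $\Theta(\pm L,\cdot)$ in (5) tend to zero uniformly as $L\to\infty$. So $M$ is small on the outer two segments.

On the middle segment, only $\frac12\Theta(\zeta_1-\zeta_2,v_1-v_2)$ remains. By (6) and $\Theta(0,0)\ge0$, it is at most $\lambda$. If $v$ is orthogonal to $e_1,e_2,\mathbf e$, it equals $\frac12\Gamma_r(\zeta_1-\zeta_2)\le\bar\lambda$.

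*Conclusion.* In both cases the $\delta/2$-neighbourhood of the path lies in $\mathcal D$. We apply Lemma 6 as follows.

- If $\lambda<1$, take $\Pi=0$. The protocol is $a=\nabla\bar V(\zeta)$, which does not depend on the patterns. In the poly-clonal case it lies in the span of $e_1,e_2,\mathbf e$ by symmetry.
- If $\bar\lambda<1<\lambda$, let $\Pi$ project on the span of $e_1,\dots,e_n$, or of $e_1,e_2,\mathbf e$, respectively. Then $d$ is fixed, which gives (3) with $\ell=\log H$.
- If $\bar\lambda>1$, take $\Pi=I$. Then $d=P$, which gives (3) with $\ell=\log(H/P)$. ∎
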